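\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Sketch Size Lower Bounds for Sketched TraceMIN\\ with GMRES Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sketched TraceMIN (sTraceMIN) is known to converge locally when its correction equations are solved exactly. It is implemented, however, with a fixed number $q$ of unpreconditioned GMRES steps. We show that this version needs far larger sketches, even in exact arithmetic. Let the $m\times m$ matrix be symmetric positive definite, let its unwanted eigenvalues have ratio at most $\kappa$, and put $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For fixed block size, $q$ and $\kappa$, the smallest dimension of an oblivious sketch that gives local convergence with probability tending to one is $(\rho^{2q}+o(1))m$. We also construct matrices of condition number $\Theta(\sqrt m)$ on which the method fails from a Gaussian initial guess. For fixed block size and $q$, and a Gaussian sketch of dimension $o(m^{1/4})$, with probability tending to one the iterates stay within $o(1)$ of the initial subspace forever, and their residuals stay bounded away from zero. The same holds for sparse sign sketches when the eigenvectors are randomly oriented. Without sketching, the same inner solver always gives local convergence and drives the residual to zero.
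\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the partial eigenvalue problem
\[
AV_1=V_1\Lambda_1,
\]
where $A\in\bbR^{m\times m}$ is symmetric positive definite (SPD) and $\Lambda_1$ holds its $n\ll m$ smallest eigenvalues. The trace minimization (TraceMIN) algorithm~\cite{SW} improves a basis $X\in\bbR^{m\times n}$ by solving a projected linear system, the correction equation, for each column. One of its attractions is that these systems can be solved crudely.

Randomized sketching replaces inner products of length $m$ by inner products of length $s\ll m$, using a sketching matrix $S\in\bbR^{s\times m}$~\cite{BG,NT}. Liu and Liu~\cite{LL} recently applied it to TraceMIN. They prove that the resulting method, sTraceMIN, converges locally whenever $S$ embeds the target subspace $\Span\{V_1\}$ and the correction equations are solved exactly~\cite[Theorems~7 and~9]{LL}. A sketch with $s=O(n)$ rows is enough for this. Their experiments instead use five unpreconditioned GMRES steps per column. The convergence analyses of the randomized Jacobi--Davidson method~\cite{GPS} and of the sketched block Jacobi--Davidson method~\cite{FGLL} also assume exact solves.

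It is natural to expect that exactness is only a convenience of the analysis. For the standard method this is so: a single GMRES step gives local convergence. However, sketching makes the projector in the correction equation oblique. An exact solve does not notice this, since it amounts to inverse iteration. GMRES does notice it, because it minimizes a norm on the range of the projector, and this acts as a weight that does not commute with $A$.

For linear systems, such a weight is a known source of trouble. Zavorin, O'Leary and Elman~\cite{ZOE} characterized complete stagnation of GMRES by a system of quadratic equations, and related it to ill-conditioned eigenvectors. Embree, Morgan and Nguyen~\cite{EMN} gave an example in which weighting makes GMRES(1) stagnate. Embree~\cite{Embree} exhibited regions of initial residuals from which restarted GMRES stalls. These results concern a fixed linear system. In sTraceMIN the weight is random, the operator changes at every iteration, and a Schur decomposition mixes the right-hand sides.

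Our first contribution determines how far the local convergence result of~\cite{LL} extends to $q$ GMRES steps. Suppose $\lambda_n<\lambda_{n+1}$ and $\lambda_m/\lambda_{n+1}\le\kappa$, and set
\begin{equation}\label{eq:rhochi}
\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \chi=\norm{(SV_1)^\dagger S}.
\end{equation}
The method converges locally if $\chi\rho^q<1$. If $\chi\rho^q>1$ and $m\ge2n+q$, there is a matrix with the same $V_1$ and $\kappa$ for which spurious fixed points accumulate at the target. For sketches chosen independently of $A$, with $n,q,\kappa$ fixed and $m\to\infty$, this gives a transition at
\[
s/m=\rho^{2q}.
\]
No distribution of sketches works below it, and random orthonormal rows work above it. With $q=5$, the required sketch has about $0.13m$ rows when $\kappa=10^2$, and about $0.82m$ rows when $\kappa=10^4$.

Those fixed points depend on $S$, so one may hope that a random initial guess avoids them. Our second contribution shows that spurious fixed points can capture a random initial guess. For every fixed $n$ and $q$ we construct matrices, and random initial guesses independent of $S$, on which the method freezes with probability tending to one. The sketch is Gaussian, with $s=o(m)$ and $s=o(\sqrt\kappa)$. The initial guess can be made arbitrarily accurate. When $\kappa$ is of order $\sqrt m$, it can instead be a plain Gaussian block, as in the experiments of~\cite{LL}. The failure persists as $s\to\infty$, although $S$ then embeds an invariant subspace containing all iterates with distortion tending to zero.

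Section~\ref{sec:prelim} defines the iteration. Section~\ref{sec:local} establishes the threshold for local convergence, and Section~\ref{sec:random} treats random initial guesses. Section~\ref{sec:concl} concludes. Appendix~\ref{app} records the behavior of the standard method for comparison.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm, and $\dagger$ for the pseudoinverse. The distance between subspaces is the norm of the difference of their orthogonal projectors. The eigenvalues of $A$ are $0<\lambda_1\le\dots\le\lambda_m$, with $\lambda_n<\lambda_{n+1}$, and
\[
A[V_1,V_2]=[V_1,V_2]\diag\{\Lambda_1,\Lambda_2\}
\]
with $[V_1,V_2]$ orthogonal. The block size $n$ is called $n_{\rm ex}$ in~\cite{LL}. A standard Gaussian matrix has independent $N(0,1)$ entries, and $O_{\rm P}$ denotes a bound in probability.

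If $P$ projects orthogonally onto a uniformly random $d'$-dimensional subspace of $\bbR^d$, and $E$ has $n$ orthonormal columns, then
\begin{equation}\label{eq:haar}
\mathbb E\,\norm{E^\top PE-(d'/d)I}_F^2=O(n^2/d).
\end{equation}
This follows by polarization from the variance of the beta distribution.

\subsection{sTraceMIN with GMRES Corrections}

For a basis $X\in\bbR^{m\times n}$ such that $SX$ has full column rank, define
\[
X^\sharp=(SX)^\dagger S,\quad \Pi=I-XX^\sharp,\quad M=(SX)^\top SX,\quad T=X^\sharp AX,\quad R=\Pi AX .
\]
A \emph{Schur transformation} is a matrix $Z$ such that $Z^\top MZ=I$ and $Z^{-1}TZ$ is in real Schur form, ordered by nondecreasing real parts. Thus $XZ$ is the basis produced by whitening and the sketched Rayleigh--Ritz procedure.

For $r$ in the range of $\Pi$, let $\delta(r)$ minimize $\norm{r-\Pi A\delta}$ over
\[
\delta\in\Span\{r,\Pi Ar,\dots,(\Pi A)^{q-1}r\}.
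\]
This is the result of $q$ GMRES steps for $\Pi A\Pi\delta=r$, started from zero. The minimizer is unique wherever we use it. One iteration is
\begin{equation}\label{eq:step}
X_+=X-\Delta,\qquad \Delta=[\delta(RZe_1),\dots,\delta(RZe_n)]\,Z^{-1}.
\end{equation}
Since $X^\sharp X_+=I$, the matrix $SX_+$ again has full column rank.

We call \eqref{eq:step} sTraceMIN($q$). It generates the search subspaces of~\cite[Algorithm~3]{LL} with the inner solver of~\cite[Section~6.1]{LL}. As in the analysis there, we use exact arithmetic and no locking. Taking $S=I$ gives the standard method, TraceMIN($q$). The method is \emph{locally convergent} if every run that starts in some neighborhood of $\Span\{V_1\}$ converges to $\Span\{V_1\}$.

\subsection{Standardized Schur Forms}

Section~\ref{sec:local} allows any Schur transformation. In Section~\ref{sec:random} we use the LAPACK convention that every $2\times2$ block has equal diagonal entries~\cite{BD}, and call such a transformation \emph{standardized}. A signed permutation of the columns of $Z$ does not change \eqref{eq:step}.

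Call a pair $(M,T)$, with $M$ SPD, \emph{regular} if the following hold. The eigenvalues of $T$ are simple, and only conjugate eigenvalues share a real part. Moreover, no $2\times2$ diagonal block in the ordered Schur form of $M^{1/2}TM^{-1/2}$ is normal.

\begin{lemma}[Regular pairs]\label{lem:regular}
Regular pairs form an open set. Near a regular pair, the standardized Schur transformation is unique up to a signed column permutation and has a smooth branch. For each $M$, the pair $(M,T)$ is regular for almost every $T$.
\end{lemma}

\begin{proof}
The ordered flag of invariant subspaces is unique and depends smoothly on the pair. It determines $Z$ up to signs and rotations within $2\times2$ blocks. A rotation by $\phi$ turns the difference of the diagonal entries of a block into
\[
(t_{11}-t_{22})\cos2\phi+(t_{12}+t_{21})\sin2\phi .
\]
For a nonnormal block this function has simple zeros, spaced by $\pi/2$. This proves the first two claims. For each block pattern, a matrix is specified by a flag and a block triangular matrix, which together have $n^2$ parameters. Every failure of regularity imposes a nontrivial linear constraint on the diagonal blocks. The exceptional matrices therefore lie in finitely many smooth images of manifolds of dimension less than $n^2$.
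\end{proof}

\section{The Threshold for Local Convergence}\label{sec:local}

The argument has three parts.
\begin{enumerate}
\item Section~\ref{sub:suff} proves local convergence when $\chi\rho^q<1$.
\item Section~\ref{sub:fixed} constructs spurious fixed points when $\chi\rho^q>1$.
\item Section~\ref{sub:obl} converts this threshold into a sketch dimension.
\end{enumerate}
Fix $\kappa>1$ and put $b=-q\log\rho$. With $C_q$ the Chebyshev polynomial, let
\[
\varphi(t)=C_q\Bigl(\frac{\kappa+1-2t}{\kappa-1}\Bigr).
\]
Then $|\varphi|\le1$ on $[1,\kappa]$ and $\varphi(0)=\cosh b$. When $SV_1$ has full column rank, write $\Pi_*=I-V_1V_1^\sharp$ and $F=V_1^\sharp V_2$. Then
\begin{equation}\label{eq:gram}
(\Pi_*V_2)^\top\Pi_*V_2=I+F^\top F,\qquad \chi^2=1+\norm F^2 .
\end{equation}

\subsection{A Sufficient Condition}\label{sub:suff}

We use the following consequence of the Kantorovich inequality.

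\begin{lemma}[Weighted least squares]\label{lem:wls}
Let $G$ be SPD with condition number at most $\chi^2$, where $\chi\ge1$. If $z$ minimizes $z^\top Gz$ over an affine subspace, then $\norm z\le\frac12(\chi+\chi^{-1})\norm{z'}$ for every $z'$ in that affine subspace.
\end{lemma}

\begin{proof}
Optimality gives $z^\top Gz=z'^\top Gz\le\norm{z'}\norm{Gz}$. The Kantorovich inequality gives $\norm z\norm{Gz}\le\frac12(\chi+\chi^{-1})z^\top Gz$.
\end{proof}

\begin{theorem}[Local convergence of sTraceMIN($q$)]\label{thm:conv}
Suppose that $\lambda_m/\lambda_{n+1}\le\kappa$, that $SV_1$ has full column rank, and that $\chi\rho^q<1$. Set
\[
\eta=\frac{\chi+\chi^{-1}}{\rho^{-q}+\rho^q}<1,\qquad
\vartheta^2=1-(1-\eta^2)\Bigl(1-\frac{\lambda_n}{\lambda_{n+1}}\Bigr).
\]
Then sTraceMIN($q$) is locally convergent, and every run that starts sufficiently close to the target satisfies
\[
\limsup_{k\to\infty}\dist\bigl(\Span\{X_k\},\Span\{V_1\}\bigr)^{1/k}\le\vartheta<1 .
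\]
\end{theorem}

\begin{proof}
The updated subspace does not depend on the basis, so take $X=V_1+V_2N$ with $\gamma=\norm N$ small. Constants may depend on $A$, $S$ and $q$.

Let $L=V_2^\top-NV_1^\top$. Then $L\Pi=L$ and $\Pi V_2L=\Pi$, so $L$ maps the range of $\Pi$ bijectively onto $\bbR^{m-n}$, with inverse $\Pi V_2$. These coordinates are also used in~\cite[Lemma~7]{FGLL}. In them, the residual, the operator and the Gram matrix of the Euclidean norm are
\[
LR=\Lambda_2N-N\Lambda_1,\qquad B=LA\Pi V_2=\Lambda_2+O(\gamma),\qquad G=I+F^\top F+O(\gamma).
\]
Apply Lemma~\ref{lem:wls}, comparing GMRES with the residual polynomial $\varphi(t/\lambda_{n+1})/\varphi(0)$. For every $r$ in the range of $\Pi$ this gives
\begin{equation}\label{eq:inner}
\norm{L(r-\Pi A\delta(r))}\le(\eta+O(\gamma))\norm{Lr}.
\end{equation}

Next we describe $Z$. Partition the columns according to the distinct eigenvalues $\theta_1<\theta_2<\cdots$ of $\Lambda_1$. Let $Z_*$ be upper triangular with $SV_1Z_*$ orthonormal. Since $T=\Lambda_1+O(\gamma)$, the leading block columns of $Z$ span spectral subspaces within $O(\gamma)$ of the coordinate subspaces. Hence $Z_*^{-1}Z$ is both block upper triangular and orthogonal up to $O(\gamma)$. Consequently $Z=Z_*Q+O(\gamma)$ for a block diagonal orthogonal $Q$.

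Set
\[
Y=(\Lambda_2N-N\Lambda_1)Z_*,\qquad Y'=L(R-\Pi A\Delta)Z_* .
\]
The map $N\mapsto Y$ is a linear isomorphism. Summing the squares of \eqref{eq:inner} over the columns of one block gives
\begin{equation}\label{eq:blocks}
\norm{Y_i'}_F\le\eta\norm{Y_i}_F+O(\gamma^2).
\end{equation}
Write $X_+=(V_1+V_2N_+)(I+O(\gamma))$. From $LX_+=-L\Delta$ and $BL\Delta=(Y-Y')Z_*^{-1}$ we get
\[
N_+=N-\Lambda_2^{-1}(Y-Y')Z_*^{-1}+O(\gamma^2),
\]
and therefore
\[
Y_+=Y'+\Lambda_2^{-1}(Y-Y')Z_*^{-1}\Lambda_1Z_*+O(\gamma^2).
\]
The matrix $Z_*^{-1}\Lambda_1Z_*$ is block upper triangular with diagonal blocks $\theta_iI$. With $D_i=\theta_i\Lambda_2^{-1}$, it follows that
\[
Y_{+,i}=D_iY_i+(I-D_i)Y_i'+O\Bigl(\sum_{l<i}\norm{Y_l}_F\Bigr)+O(\gamma^2).
\]

Define $|W|_i=\norm{(I-D_i)^{-1/2}W}_F$. By \eqref{eq:blocks}, we may change $Y_i'$ by $O(\gamma^2)$ so that $\norm{Y_i'}_F\le\eta\norm{Y_i}_F$. Entrywise convexity of the square then gives
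\[
|D_iY_i+(I-D_i)Y_i'|_i^2\le|Y_i|_i^2-\norm{Y_i}_F^2+\norm{Y_i'}_F^2\le\vartheta^2|Y_i|_i^2 .
\]
For $0<t<1/2$, one step therefore multiplies the norm $\sum_it^i|Y_i|_i$ by at most $\vartheta+O(t)+O_t(\gamma)$. Choosing first $t$ and then the neighborhood small proves convergence. Since $t$ is arbitrary, the stated rate follows.
\end{proof}

For $S=I$ we have $\chi=1$, so TraceMIN($q$) is locally convergent for every $q\ge1$. Under the $\varepsilon$-embedding assumption of~\cite{LL} we have $\chi\le\norm S/\sqrt{1-\varepsilon}$. Once the search subspaces converge, \cite[Theorem~9]{LL} transfers the convergence to the selected Schur vectors.

\begin{remark}[A remedy]\label{rem:cheb}
Suppose GMRES is replaced by $q$ steps of Chebyshev iteration for $[\lambda_{n+1},\kappa\lambda_{n+1}]$. Then \eqref{eq:inner} holds with $\eta=1/\cosh b$, and the proof gives local convergence whenever $SV_1$ has full column rank. The lower bounds below thus come from combining residual minimization with the oblique projector.
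\end{remark}

\subsection{Spurious Fixed Points}\label{sub:fixed}

A \emph{spurious fixed point} is a subspace for which $\Delta=0$ but $R\ne0$. If such subspaces accumulate at the target, the method is not locally convergent.

Our construction solves the stagnation system of~\cite{ZOE} with vectors supported on Chebyshev extreme points, as in the classical worst-case example for conjugate gradients~\cite{Greenbaum}. For $q=1$, the condition $\chi\rho<1$ is Strang's condition for a Jordan product to be definite~\cite{Strang}.

Let $1=\mu_0<\dots<\mu_q=\kappa$ be the points with $\varphi(\mu_i)=(-1)^i$, and put $\ell_i=\prod_{j\ne i}\mu_j/(\mu_j-\mu_i)$. Then $\ell_i$ has sign $(-1)^i$, and
\begin{equation}\label{eq:lagrange}
\sum_i\ell_i\,p(\mu_i)=p(0)\qquad\text{whenever }\deg p\le q .
\end{equation}
Let $\ell_+$ and $\ell_-$ be the sums of $|\ell_i|$ over even and odd $i$. Taking $p=1$ and $p=\varphi$ gives $\ell_\pm=(\cosh b\pm1)/2$, so
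\[
\nu:=\ell_-/\ell_+=\tanh^2(b/2).
\]
Let $w_+,w_-\in\bbR^{q+1}$ be the unit vectors with entries $(|\ell_i|/\ell_\pm)^{1/2}$ on the even and odd indices, respectively, and zeros elsewhere. Set $g=(w_++w_-)/\sqrt2$.

\begin{lemma}[Fixed points near the target]\label{lem:fixed}
Let $U=[u_0,\dots,u_q]$ consist of unit eigenvectors of $A$ in $\Span\{V_2\}$, with eigenvalues $\mu_0,\dots,\mu_q$. Suppose that
\[
G:=(\Pi_*U)^\top\Pi_*U=I+(\chi_0^2-1)gg^\top,\qquad \chi_0>\rho^{-q}.
\]
Then spurious fixed points of sTraceMIN($q$) accumulate at $\Span\{V_1\}$.
\end{lemma}

\begin{proof}
Let $\Sigma=\diag\{\mu_0,\dots,\mu_q\}$. For $y\in\bbR^{q+1}$ and small $\gamma$, consider
\[
X=V_1+\gamma\,U(\Sigma-\lambda_1I)^{-1}y\,e_1^\top .
\]
Then $AX-X\Lambda_1=\gamma Uye_1^\top$, so $R=\gamma re_1^\top$ with $r=\Pi Uy$. Every right-hand side in \eqref{eq:step} is a multiple of $r$. Near the target, $\Pi A$ is nonsingular on the range of $\Pi$. Hence $\Delta=0$ provided that
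\[
\Phi_l(\gamma,y):=r^\top(\Pi A)^lr=0,\qquad l=1,\dots,q .
\]
These functions are smooth. Since $\Pi_*A\Pi_*=\Pi_*A$, we have $\Phi_l(0,y)=y^\top G\Sigma^ly$. By the implicit function theorem, it suffices to find a common zero $y\neq0$ of the functions $\Phi_l(0,\cdot)$ at which their gradients are independent.

Put $a=\log\chi_0>b$. The matrix $G$ is the identity on the orthogonal complement of the plane $\mathcal P=\Span\{w_+,w_-\}$. In the basis $w_\pm$ of $\mathcal P$ it is
\[
\chi_0\begin{bmatrix}\cosh a&\sinh a\\ \sinh a&\cosh a\end{bmatrix}.
\]
On $\mathcal P$, consider the quadratic form
\begin{align*}
f(y)&=\nu y_+(Gy)_++y_-(Gy)_-\\
&=\chi_0\bigl(\nu y_+^2\cosh a+(1+\nu)y_+y_-\sinh a+y_-^2\cosh a\bigr).
\end{align*}
Its discriminant is positive, because $\tanh a>\tanh b=2\sqrt\nu/(1+\nu)$. So $f(w_+-tw_-)=0$ for two distinct values $t>0$. For $y=w_+-tw_-$, put $d_\pm=(Gy)_\pm/y_\pm$. Since $d_-=\chi_0(\cosh a-t^{-1}\sinh a)$, we can choose the root so that $d_-\ne-1$.

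The equation $f(y)=0$ says that $y_i(Gy)_i=\beta\ell_i$ for all $i$ and some $\beta$. Summing over $i$ gives $\beta=y^\top Gy>0$, so $d_+>0$. By \eqref{eq:lagrange}, $\Phi_l(0,y)=\beta\sum_i\ell_i\mu_i^l=0$.

Suppose a linear combination of the gradients vanishes. Then
\[
\bigl(Gp(\Sigma)+p(\Sigma)G\bigr)y=0
\]
for a polynomial $p$ with $\deg p\le q$ and $p(0)=0$. Let $D$ be diagonal, with entries $d_+$ and $d_-$ on the even and odd indices. Since $Gy=Dy$, the equation becomes $(G+D)p(\Sigma)y=0$. The matrix $G+D$ preserves $\mathcal P$ and $\mathcal P^\perp$, and its eigenvalues on $\mathcal P^\perp$ are among $1+d_\pm\ne0$. Thus $p(\Sigma)y\in\mathcal P$. No entry of $y$ is zero, so $p$ takes one value $p_+$ at all even nodes and one value $p_-$ at all odd nodes. By \eqref{eq:lagrange}, $p_+=\nu p_-$. The equation now reads $p_-\nabla f(y)=0$. As $f$ is nondegenerate, $p_-=0$, and so $p=0$.
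\end{proof}

\begin{theorem}[Sharpness for every sketch]\label{thm:sharp}
Let $m\ge2n+q$. Let $S$ and an orthonormal $V_1$ be given, with $SV_1$ of full column rank and $\chi\rho^q>1$. For any $0<\lambda_1\le\dots\le\lambda_n<1$, there is an SPD matrix $A$ with $AV_1=V_1\Lambda_1$, $\lambda_{n+1}=1$ and $\lambda_m=\kappa$ for which spurious fixed points accumulate at $\Span\{V_1\}$.
\end{theorem}

\begin{proof}
The restriction of $V_1^\sharp$ to $\Span\{V_1\}^\perp$ has norm $(\chi^2-1)^{1/2}$ and a kernel of dimension at least $q$. Let $v$ be a leading right singular vector. In the span of $v$ and $q$ independent kernel vectors, choose an orthonormal basis $u_0,\dots,u_q$ with $u_i^\top v=g_i$. Then $V_1^\sharp u_i=g_iV_1^\sharp v$. Set $Au_i=\mu_iu_i$, and let $A$ be the identity on the remaining directions. By \eqref{eq:gram}, Lemma~\ref{lem:fixed} applies with $\chi_0=\chi$.
\end{proof}

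\subsection{Oblivious Sketches}\label{sub:obl}

The matrix in Theorem~\ref{thm:sharp} depends on $S$. Multiple eigenvalues remove this dependence without changing the threshold.

\begin{theorem}[Critical sketch dimension]\label{thm:obl}
Fix $n,q\ge1$ and $\kappa>1$. Let $m\to\infty$ with $n\le s\le m$ and $s/m\to\alpha$.
\begin{enumerate}
\item[(a)] Suppose $\alpha<\rho^{2q}$. For any distributions of $S\in\bbR^{s\times m}$, there are deterministic SPD matrices $A$, with $\lambda_n<\lambda_{n+1}$ and $\lambda_m/\lambda_{n+1}=\kappa$, such that with probability tending to one either $SV_1$ is rank deficient or spurious fixed points accumulate at the target.
\item[(b)] Suppose $\alpha>\rho^{2q}$, and let $S$ consist of $s$ rows of a Haar orthogonal matrix. For any deterministic SPD matrices with $\lambda_n<\lambda_{n+1}$ and $\lambda_m/\lambda_{n+1}\le\kappa$, sTraceMIN($q$) is locally convergent with probability tending to one.
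\end{enumerate}
\end{theorem}

\begin{proof}
In (b), $\chi=\norm{(SV_1)^\dagger}$, which tends to $\alpha^{-1/2}$ in probability by \eqref{eq:haar}. Theorem~\ref{thm:conv} applies.

For (a), fix $0<\lambda_1<\dots<\lambda_n<1$. Give $A$ the further eigenvalues $\mu_i$, with multiplicities $m_i$ such that $m_i/m\to g_i^2$, and Haar distributed eigenvectors. We prove the claim for each fixed $S$, uniformly in $S$. Averaging over $S$ then yields a deterministic $A$.

Choose $\rho^{-q}<\chi_0<\chi_1$ with $\alpha\chi_1^2<1$. Let $P$ project onto the row space of $S$, and let $v_1=V_1e_1$. If $SV_1$ has full column rank, then $V_1^\sharp Pv_1=V_1^\sharp v_1=e_1$, so $\chi\ge1/\norm{Pv_1}$. By \eqref{eq:haar}, $1/\norm{Pv_1}\ge\chi_1$ with probability tending to one.

Condition on such a $V_1$, and put
\[
\beta^2=\frac{\chi_0^2-1}{\chi^2-1}\le\frac{\chi_0^2-1}{\chi_1^2-1}<1 .
\]
Choose an orthonormal $E\in\bbR^{m\times n}$, orthogonal to $V_1$, whose span contains the row space of $V_1^\sharp(I-V_1V_1^\top)$. Take its first column to be a leading right singular vector $v$ of that matrix. Let $P_i$ be the spectral projector of $\mu_i$. By \eqref{eq:haar}, $E^\top P_iE\to g_i^2I$ in probability. Hence
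\[
u_i'=\beta g_i\,P_iE(E^\top P_iE)^{-1}e_1
\]
has norm less than one with probability tending to one, and $E^\top u_i'=\beta g_ie_1$. Add a vector of the same eigenspace, orthogonal to $E$, to obtain a unit eigenvector $u_i$. Then $V_1^\sharp u_i=\beta g_iV_1^\sharp v$, and Lemma~\ref{lem:fixed} applies.
\end{proof}

Equivalently, an oblivious sketch with a given ratio $s/m$ needs more than
\[
\frac{\log(m/s)}{2\log(1/\rho)}\approx\frac{\sqrt\kappa}{4}\log\frac ms
\]
GMRES steps, where the approximation is for large $\kappa$. The standard method needs one.

\section{Stagnation from Random Initial Guesses}\label{sec:random}

\subsection{The Example}

Fix $n,q\ge1$, numbers $0<\lambda_1<\dots<\lambda_n<1$, and $\sigma\ge0$. For $K>3$, let $A\in\bbR^{m\times m}$ be any symmetric matrix with the following eigenvalues:
\begin{itemize}
\item the simple eigenvalues $\lambda_1,\dots,\lambda_n$;
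\item the eigenvalues $1$ and $3$, with multiplicities differing by at most one;
\item the simple eigenvalues $K,2K,\dots,qK$, with orthonormal eigenvectors $H\in\bbR^{m\times q}$.
\end{itemize}
Thus $\lambda_m/\lambda_{n+1}=qK$, and
\begin{equation}\label{eq:A}
A=A_0+KHDH^\top,\qquad D=\diag\{1,\dots,q\},\qquad A_0H=0,\qquad \norm{A_0}\le3 .
\end{equation}
With $\Omega\in\bbR^{m\times n}$ standard Gaussian, the initial guess is
\begin{equation}\label{eq:init}
X_{\rm init}=\sigma V_1+m^{-1/2}(I-HH^\top)\Omega+K^{-1}HH^\top\Omega .
\end{equation}
For $\sigma=0$ and $K=\sqrt m$, this is the plain Gaussian block $\Omega/\sqrt m$. In general, its distance from the target tends to $(1+\sigma^2)^{-1/2}$ in probability as $m,K\to\infty$, so large $\sigma$ gives accurate initial guesses.

\begin{theorem}[Stagnation with high probability]\label{thm:freeze}
Let $m\to\infty$ with $n\le s=o(m)$ and $K/s^2\to\infty$. Let $S$ have independent $N(0,1/s)$ entries, independent of $\Omega$. Run sTraceMIN($q$), with standardized Schur forms, from \eqref{eq:init}. With probability tending to one, the following hold.
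\begin{enumerate}
\item[(a)] The subspaces $\Span\{X_k\}$ converge, and all of them lie within distance $K^{-1}\log K$ of $\Span\{X_{\rm init}\}$.
\item[(b)] For every $k$, every unit vector $x\in\Span\{X_k\}$ and every $\theta\in\bbR$,
\[
\norm{Ax-\theta x}\ge\frac1{2\sqrt{1+\sigma^2}} .
\]
\end{enumerate}
\end{theorem}

In contrast, the residuals of TraceMIN($q$) tend to zero from the same initial guess. If $1+\sigma^2\ge2n/(1-\lambda_n)$, then TraceMIN($q$) converges to the target with probability tending to one; see Appendix~\ref{app}.

The mechanism is as follows. If the residual has visible components along all $q$ outliers, GMRES spends its $q$ steps on them and leaves a residual nearly orthogonal to $\Pi H$. With an orthogonal projector this would remove those components. With the sketched projector it leaves components of size about $1/s$, so the next call to GMRES is occupied by the same outliers again. The operator $\Pi A/K$ is close to a singular one whose left and right null spaces differ, a situation known to be difficult for GMRES~\cite{BW}. We must show that the successive corrections are summable, although $\Pi$ and $Z$ keep changing.

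\subsection{One Iteration}

This subsection and the next are deterministic. They use only \eqref{eq:A} with $K\ge1$, in a space of any dimension. Call $X$ \emph{$c$-bounded} if $SX$ has full column rank and
\[
\norm S,\ \norm X,\ \norm{AX},\ \norm{(SX)^\dagger}\le c .
\]
Constants in $O(\cdot)$ depend only on $c$, $n$ and $q$. For $c$-bounded bases, the matrices $X^\sharp$, $\Pi$, $M$, $T$, $R$, $Z$ and $Z^{-1}$ are $O(1)$. The first three are $O(1)$-Lipschitz in $X$.

Let $h$ be the smallest absolute value of an entry of $H^\top RZ$, and put $\zeta=1/(Kh)$. Since $h=O(1)$, we have $1/K=O(\zeta)$.

\begin{lemma}[Structure of the correction]\label{lem:step}
There is $\zeta_0=\zeta_0(c,n,q)>0$ with the following property. To every $c$-bounded $X$ and Schur transformation $Z$ with $\zeta\le\zeta_0$, one can assign a matrix $\Psi\in\bbR^{q\times n}$ with $\Psi=O(\zeta)$ such that, with $d=\norm{(\Pi H)^\top R+\Psi}$,
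\begin{align}
X_+-X&=O(\zeta d),\label{eq:s1}\\
AX_+-AX&=-HC+O(\zeta d),\qquad C=O(d),\label{eq:s2}\\
(\Pi_+H)^\top R_+&=-\Psi+O(\zeta d).\label{eq:s3}
\end{align}
For two such pairs $(X,Z)$ and $(X',Z')$ with $h,h'\ge h_0$,
\begin{equation}\label{eq:s4}
\norm{\Psi'-\Psi}=O\Bigl(\frac{\norm{X'-X}+\norm{AX'-AX}+\norm{Z'-Z}}{Kh_0^2}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Put $\Xi=D^{-1}H^\top(AX)X^\sharp=O(1)$. Since $H^\top A=KDH^\top$, we have $H^\top\Pi=H^\top-\Xi/K$. Induction on $l$ gives
\[
A(\Pi A)^{l-1}=K^lHD^lH^\top+K^{l-1}E_l,
\]
where
\[
E_1=A_0,\qquad E_{l+1}=(E_l\Pi-HD^l\Xi)\,A/K .
\]
For $l\le q$, the matrix $E_l$ is $O(1)$ and is $O(1)$-Lipschitz in $(X,AX)$.

Let $\Upsilon=(i^l)_{i,l=1}^q$, an invertible Vandermonde matrix. For $r_j=RZe_j$, define
\begin{align*}
B_j&=[K^{-1}r_j,\ K^{-2}\Pi Ar_j,\ \dots,\ K^{-q}(\Pi A)^{q-1}r_j]\,\Upsilon^{-1}\diag\{H^\top r_j\}^{-1},\\
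P_j&=K^{-1}[E_1r_j,\dots,E_qr_j]\,\Upsilon^{-1}\diag\{H^\top r_j\}^{-1}.
\end{align*}
Both are $O(\zeta)$. The columns of $B_j$ span the Krylov space of $r_j$, and $AB_j=H+P_j$.

Let $Y_j=\Pi(H+P_j)$. Then $H^\top Y_j=I+O(\zeta)$, so $\sigma_{\min}(Y_j)\ge1/2$ when $\zeta_0$ is small. The GMRES iterate is $\delta(r_j)=B_jc_j$, where
\[
Y_j^\top Y_jc_j=Y_j^\top r_j=(\Pi H)^\top r_j+(\Pi P_j)^\top r_j .
\]
Define
\[
\Psi=[(\Pi P_1)^\top r_1,\dots,(\Pi P_n)^\top r_n]Z^{-1},\qquad C=[c_1,\dots,c_n]Z^{-1}.
\]
The vectors $Y_j^\top r_j$ are the columns of $((\Pi H)^\top R+\Psi)Z$. Hence $c_j=O(d)$, which gives \eqref{eq:s1} and \eqref{eq:s2}.

Next,
\[
(\Pi H)^\top\Pi A\,\delta(r_j)=Y_j^\top Y_jc_j+O(\zeta d)=Y_j^\top r_j+O(\zeta d).
\]
It follows that $(\Pi H)^\top\Pi AX_+=-\Psi+O(\zeta d)$. Since $d=O(1)$, we have $AX_+=O(1)$ and $\Pi_+=\Pi+O(\zeta d)$. This proves \eqref{eq:s3}.

Finally, each $(\Pi P_j)^\top r_j$ is $K^{-1}$ times a product of bounded Lipschitz factors and of $\diag\{H^\top r_j\}^{-1}$. The last factor is $O(1/h_0)$, and it differs between the two pairs by $O(\norm{r_j'-r_j}/h_0^2)$. This proves \eqref{eq:s4}.
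\end{proof}

\subsection{A Trapping Lemma}

\begin{lemma}[Summable corrections]\label{lem:trap}
Let $0<\varepsilon\le1$ and $\tau=1/(K\varepsilon^4)$. Suppose that $X_1$ is $c$-bounded and that
\[
\norm{X_1^\sharp H}\le c\varepsilon,\qquad h_1\ge\varepsilon^2/c,\qquad \norm{(\Pi_1H)^\top R_1}\le c/(K\varepsilon^2).
\]
Equip pairs with the norm $\norm M+\norm T/\varepsilon$. Suppose that, on the ball of radius $1/c$ about $(M_1,T_1)$, the standardized Schur transformation is unique up to a signed column permutation and has a $c$-Lipschitz branch. If $\tau\le\tau_0(c,n,q)$, then $X_k$ converges, and for all $k\ge1$,
\[
\norm{X_k-X_1}=O(\tau/K),\qquad \norm{AX_k}\le2c .
\]
\end{lemma}

\begin{proof}
We use the Lipschitz branch throughout, and apply Lemma~\ref{lem:step} with $2c$ in place of $c$. We show by induction that, for every $k\ge1$:
\begin{enumerate}
\item[(i)] $X_k$ is $2c$-bounded, $\norm{X_k^\sharp H}\le2c\varepsilon$, and $(M_k,T_k)$ lies in the ball;
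\item[(ii)] $h_k\ge\varepsilon^2/(2c)$, so that $\zeta_k=O(\tau\varepsilon^2)$;
\item[(iii)] $d_k\le2^{1-k}d_1$.
\end{enumerate}
These hold for $k=1$, and the hypotheses give $d_1=O(\tau\varepsilon^2)$.

Assume they hold for all $j\le k$. By \eqref{eq:s1}, the increments from step $j$ to step $j+1$ of $X$, $X^\sharp$, $\Pi$ and $M$ are $O(\tau\varepsilon^2d_j)$. By \eqref{eq:s2}, the increments of $AX$ and $R$ are $O(d_j)$. The increment of $T$ is smaller than this, since
\begin{align*}
T_{j+1}-T_j&=(X_{j+1}^\sharp-X_j^\sharp)AX_{j+1}+X_j^\sharp(AX_{j+1}-AX_j)\\
&=-X_j^\sharp HC_j+O(\tau\varepsilon^2d_j)=O(\varepsilon d_j).
\end{align*}
As $\sum_{j\le k}d_j=O(\tau\varepsilon^2)$, statement (i) holds at $k+1$ when $\tau_0$ is small.

The Lipschitz assumption now gives $Z_{j+1}-Z_j=O(d_j)$. So $H^\top RZ$ has changed by $O(\tau\varepsilon^2)$ in total, which proves (ii) at $k+1$.

Finally, \eqref{eq:s3} and \eqref{eq:s4} give
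\[
d_{k+1}\le\norm{\Psi_{k+1}-\Psi_k}+O(\zeta_kd_k)=O\Bigl(\frac{d_k}{K\varepsilon^4}\Bigr)=O(\tau d_k).
\]
This proves (iii) and completes the induction. The increments of $X$ sum to $O(\tau^2\varepsilon^4)=O(\tau/K)$.
\end{proof}

\subsection{Entering the Trap}

\begin{proof}[Proof of Theorem~\ref{thm:freeze}]
Put $\varepsilon=s^{-1/2}$, so that $\tau=s^2/K\to0$. By passing to subsequences, we may assume that $s$ is constant or tends to infinity.

\emph{Step 1: reduction to bounded dimension.}
Let $\mathcal W$ be spanned by $V_1$, $H$, and the projections of $\Omega$ onto the eigenspaces of $1$ and $3$. This subspace is invariant under $A$, is independent of $S$, and has dimension at most $3n+q$. By \eqref{eq:step}, it contains every iterate. We restrict $A$ and $S$ to $\mathcal W$, after which $\norm S=O_{\rm P}(1)$.

Let $U_0=\sigma V_1+m^{-1/2}(I-HH^\top)\Omega$, and define
\[
C_0=(U_0^\top U_0)^{-1/2},\qquad U=U_0C_0,\qquad \Theta=U^\top AU,\qquad W=AU-U\Theta .
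\]
The matrices $U$, $W$ and $H$ are mutually orthogonal. For $l=0,1,2$,
\[
U_0^\top A^lU_0=\sigma^2\Lambda_1^l+\tfrac12(1+3^l)I+O_{\rm P}(m^{-1/2}).
\]
Hence $C_0\to(1+\sigma^2)^{-1/2}I$ in probability, and
\[
\Theta=\frac{\sigma^2\Lambda_1+2I}{1+\sigma^2}+O_{\rm P}(m^{-1/2}).
\]
Also $W^\top W=U^\top A^2U-\Theta^2$ converges in probability to a diagonal matrix. Its $j$th entry is the variance of a distribution with mass $1/(2+2\sigma^2)$ at each of $1$ and $3$, and the rest at $\lambda_j$. This variance is at least $1/(1+\sigma^2)$.

Take $X_0=X_{\rm init}C_0$ as the initial basis. With $J_0=DH^\top\Omega C_0$,
\[
X_0=U+K^{-1}HD^{-1}J_0,\qquad AX_0=U\Theta+W+HJ_0 .
\]
Put $\bar M=(SU)^\top SU$, $F_H=U^\sharp H$ and $F_W=U^\sharp W$. Conditioning on $\Omega$ and $SU$ shows that
\[
F_H=\varepsilon\bar M^{-1/2}\Gamma_1,\qquad F_W=\varepsilon\bar M^{-1/2}\Gamma_2(W^\top W)^{1/2},
\]
where $\Gamma_1$ and $\Gamma_2$ are standard Gaussian, and $\Gamma_1$, $\Gamma_2$, $\bar M$, $\Omega$ are independent. The matrix $s\bar M$ is Wishart with $s\ge n$ degrees of freedom.

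\emph{Step 2: nondegeneracy.}
Define
\[
F'=(I+F_HF_H^\top)^{-1}F_W,\qquad J_1=-F_H^\top F',\qquad \bar T_i=\Theta+F_W+F_HJ_i\quad(i=0,1).
\]
Then $\bar T_1=\Theta+F'$. Let $\omega=\varepsilon$ if $\sigma=0$, and $\omega=1$ otherwise. Replacing $T$ by $(T-2I)/\omega$ does not change its Schur transformations. Since $s=o(m)$, the matrix $(\Theta-2I)/\omega$ has a deterministic limit in probability. So the triples
\begin{equation}\label{eq:triples}
\bigl(\bar M,\ (\bar T_0-2I)/\omega,\ J_0\bigr),\qquad
\bigl(\bar M,\ (\bar T_1-2I)/\omega,\ J_1/\varepsilon^2\bigr)
\end{equation}
converge in distribution.

Let $\mathcal G$ be the set of triples $(M,T,J)$ such that $(M,T)$ is regular and $JZ$ has no zero entry, where $Z$ is the standardized Schur transformation. This set is open by Lemma~\ref{lem:regular}. We claim that both limits lie in $\mathcal G$ almost surely. Given the limit of $\bar M$, the limit of $(F_H/\varepsilon,F_W/\varepsilon,J_0)$ has a density. There are two cases.

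Suppose first that $\varepsilon/\omega$ has a positive limit, and condition on the limit of $\bar M$. The last two components of the first limiting triple have a joint density. So its pair is almost surely regular, and given this pair, $J_0Z$ almost surely has no zero entry. For the second triple, the limit of $(F_H/\varepsilon,F'/\varepsilon)$ has a density. Its pair is determined by the limit of $F'/\varepsilon$ through an invertible affine map, and is almost surely regular. Given the pair, the limit of $F'Z/\varepsilon$ is a fixed matrix, almost surely nonsingular. Therefore the limit of $-(F_H/\varepsilon)^\top(F'Z/\varepsilon)$ almost surely has no zero entry.

In the remaining case, $\sigma>0$ and $s\to\infty$. Both pairs then tend to $I$ and a diagonal matrix with strictly increasing entries. This pair is regular, and $Z$ is a diagonal sign matrix. The limits of $J_0$ and of $-F_H^\top F_W/\varepsilon^2$ almost surely have no zero entry. This proves the claim.

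Fix $p>0$. For all large $m$, there is consequently an event of probability at least $1-p$ on which:
\begin{itemize}
\item both triples \eqref{eq:triples} lie in a fixed compact subset of $\mathcal G$;
\item $\norm S$ and $\norm{F_H}/\varepsilon$ are bounded by a constant;
\item $\sigma_{\min}(W)\ge\frac34(1+\sigma^2)^{-1/2}$.
\end{itemize}
We work on this event. From now on, constants may depend on $p$, but not on $m$.

\emph{Step 3: the first iteration.}
Suppose that $X=U+O(1/K)$ and $AX=U\Theta+W+HJ+O(1/K)$, with $J=O(1)$. Then $X$ is $O(1)$-bounded. Up to errors $O(1/K)$, we have
\[
M=\bar M,\qquad T=\Theta+F_W+F_HJ,\qquad \Pi H=H-UF_H,
\]
and $R=W-UF_W+(H-UF_H)J$. To the same accuracy,
\begin{equation}\label{eq:model}
H^\top R=J,\qquad (\Pi H)^\top R=F_H^\top F_W+(I+F_H^\top F_H)J .
\end{equation}

This applies to $X_0$ with $J=J_0$. The triple $(M_0,(T_0-2I)/\omega,H^\top R_0)$ therefore differs from the first triple in \eqref{eq:triples} by $O(1/(K\varepsilon))=o(1)$. So the quantity $h$ of $X_0$ is bounded below, and Lemma~\ref{lem:step} applies with $\zeta=O(1/K)$ and $d=O(1)$. It shows that $X_1$ has the form above for some $J=O(1)$, and that $(\Pi_1H)^\top R_1=O(1/K)$. By \eqref{eq:model},
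\[
J=-(I+F_H^\top F_H)^{-1}F_H^\top F_W+O(1/K)=J_1+O(1/K).
\]
Thus $(M_1,(T_1-2I)/\omega,H^\top R_1/\varepsilon^2)$ differs from the second triple in \eqref{eq:triples} by $O(1/(K\varepsilon^2))=o(1)$. It lies in a fixed compact subset of $\mathcal G$ for large $m$.

It follows that $h_1\ge\varepsilon^2/c$ for a constant $c$. By Lemma~\ref{lem:regular} and compactness, the Lipschitz hypothesis of Lemma~\ref{lem:trap} holds too, because $\omega\ge\varepsilon$. Finally, $X_1^\sharp H=F_H+O(1/K)=O(\varepsilon)$. All hypotheses of Lemma~\ref{lem:trap} are satisfied for large $m$.

\emph{Step 4: conclusion.}
The bases $X_k$ converge, with $X_k=U+O(1/K)$ and $AX_k=O(1)$ uniformly in $k$. This gives (a) for large $m$.

For (b), let $x=X_ky$ be a unit vector, so that $\norm y=1+O(1/K)$. The minimizing value $\theta=x^\top Ax$ is $O(1)$. Since $W^\top U=0$, $W^\top AU=W^\top W$ and $\norm{AW}\le3\norm W=O(1)$,
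\[
(Wy)^\top(Ax-\theta x)=\norm{Wy}^2+O(1/K).
\]
Hence $\norm{Ax-\theta x}\ge\sigma_{\min}(W)-O(1/K)$, which gives (b). As $p$ was arbitrary, the proof is complete.
\end{proof}

The result extends to the sketches used in practice.

\begin{corollary}[Other sketches]\label{cor:sparse}
Let $K=\sqrt m$, $\sigma=0$ and $n\le s=o(m^{1/4})$, so that the initial guess is a Gaussian block. Let the eigenvector matrix of $A$ be Haar distributed, and let $A$, $S$ and $\Omega$ be independent. If $\norm{\beta_mSS^\top-I}_F\to0$ in probability for some scalars $\beta_m>0$, then the conclusions of Theorem~\ref{thm:freeze} hold. This covers sparse sign matrices and all sketches with orthonormal rows.
\end{corollary}

\begin{proof}
Write $A=Q\hat AQ^\top$ and $\Omega=Q\hat\Omega$, where $Q$ is Haar distributed and independent of $\hat\Omega$. Then $\mathcal W$ has an orthonormal basis $QE$, where $E$ depends only on $\hat\Omega$. In these coordinates, the run depends only on $\hat\Omega$ and $SQE$. Scaling $S$ does not affect it.

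Given $S$ and $\hat\Omega$, the matrix $SQE$ is distributed as $(SS^\top)^{1/2}Q'$, where $Q'$ is an $s\times\dim\mathcal W$ corner of a Haar matrix. Jiang~\cite{Jiang} proved that, if both dimensions of such a corner are $o(\sqrt m)$, then the total variation distance between $\sqrt m\,Q'$ and a standard Gaussian matrix tends to zero. Multiplying a standard Gaussian matrix with boundedly many columns by $(\beta_mSS^\top)^{1/2}$ changes its law by a Kullback--Leibler divergence $O(\norm{\beta_mSS^\top-I}_F^2)$ when this norm is small. So the failure probability is within $o(1)$ of that in Theorem~\ref{thm:freeze}.

A sparse sign matrix has independent unit columns with covariance $I/s$. Hence $\mathbb E\norm{(s/m)SS^\top-I}_F^2\le s^2/m\to0$.
\end{proof}

\begin{remark}[The role of the embedding]
If $s\to\infty$ in Theorem~\ref{thm:freeze}, then $S$ embeds $\mathcal W$ with distortion $O_{\rm P}(s^{-1/2})$. It thus embeds $\Span\{V_1\}$, every $\Span\{X_k,AX_k\}$, and every Krylov space of the run. Embedding assumptions with a distortion independent of $\kappa$ therefore cannot exclude the failure.

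The scale $s\approx\sqrt K$ agrees with Theorem~\ref{thm:conv}. On $\mathcal W$ we have $\chi^2=1+O_{\rm P}(1/s)$, while $\rho^{-q}\ge1+2\sqrt{q/K}$. If $s/\sqrt K\to\infty$, the method is therefore locally convergent within $\mathcal W$ with probability tending to one. We do not claim convergence from \eqref{eq:init} in that regime.
\end{remark}

\section{Conclusions}\label{sec:concl}

The assumption of exact solves in the convergence theory of sTraceMIN cannot simply be removed. With $q$ unpreconditioned GMRES steps, local convergence is governed by the threshold $\chi\rho^q=1$. For fixed $n$, $q$ and $\kappa$, an oblivious sketch needs $(\rho^{2q}+o(1))m$ rows. On the matrices of Section~\ref{sec:random}, sketches with $s=o(\sqrt\kappa)$ and $s=o(m)$ also fail from random initial guesses, with probability tending to one.

These results are consistent with the successful experiments in~\cite{LL}. Section~\ref{sec:local} concerns the worst matrix and the worst nearby initial guess. Section~\ref{sec:random} uses a spectrum with $q$ outliers and is asymptotic for fixed block size. We have not treated the equality $\chi\rho^q=1$, growing block sizes, locking, preconditioning, or redrawn sketches. Remark~\ref{rem:cheb} gives one way to recover local convergence with small sketches, at the price of spectral estimates.

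\appendix
\section{The Standard Method with GMRES Corrections}\label{app}

The following is the usual trace reduction argument~\cite{SW}, applied to GMRES.

\begin{proposition}[Trace reduction]
Let $A$ be SPD, and let $X_k$ be orthonormal bases of the subspaces generated by TraceMIN($q$), with $q\ge1$. Then
\[
\sum_k\norm{R_k}_F^2\le\lambda_m\tr(X_0^\top AX_0).
\]
If $\tr(X_0^\top AX_0)<\tr\Lambda_1+\lambda_{n+1}-\lambda_n$, then the subspaces converge to $\Span\{V_1\}$.
\end{proposition}

\begin{proof}
The operator $B=\Pi A\Pi$ is SPD on the range of $\Pi$, so GMRES coincides with MINRES. For a Ritz vector $x$ with residual $r\neq0$, and $\delta$ in the range of $\Pi$,
\[
(x-\delta)^\top A(x-\delta)=x^\top Ax-r^\top B^{-1}r+\norm{B^{1/2}(B^{-1}r-\delta)}^2 .
\]
On an SPD system, the energy norm of the MINRES error decreases monotonically~\cite{FS}. So it suffices to examine the first step, $\delta=\alpha r$, where $\alpha=r^\top Br/\norm{Br}^2\ge1/\lambda_m$. Since $\alpha r^\top Br\le\norm r^2$, this step lowers the quadratic form by
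\[
2\alpha\norm r^2-\alpha^2r^\top Br\ge\norm r^2/\lambda_m .
\]
Orthonormalization cannot raise the trace, because $X_+^\top X_+=I+\Delta^\top\Delta$. Summing over columns and iterations gives the first claim.

Every limit point is therefore an invariant subspace. Each $n$-dimensional invariant subspace other than the target has trace at least $\tr\Lambda_1+\lambda_{n+1}-\lambda_n$, which gives the second claim.
\end{proof}

For the initial guess \eqref{eq:init}, Step~1 of the proof of Theorem~\ref{thm:freeze} shows that the initial trace converges in probability to a number smaller than $\tr\Lambda_1+2n/(1+\sigma^2)$. This justifies the comparison made after that theorem.

\end{document}
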